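\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mA}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate,1]{label={\upshape(\roman*)}}

\title{Gabor frames generated by nonnegative and two-valued windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bojarovska and Paternostro showed that the Gabor frame generated by the characteristic function of a difference set in $\Z_N$ misses the Welch bound when $N>3$. We study how much can be gained by changing the generator. For every nonnegative window on an abelian group of order $N$, the coherence $\mu$ satisfies $N\mu^3\geq(1-\mu)^2(1+\mu)$. Equality holds exactly for the windows given by $(\lambda^2(\lambda+2),\lambda(\lambda+1),\lambda)$ difference sets, and hence in infinitely many groups. On $\Z_N$, for every large $N$, we construct a nonnegative window within a factor $2^{2/3}+o(1)$ of this bound, and a characteristic function within a factor $O(\log\log N)$. We further prove that a window taking two arbitrary complex values can generate an equiangular tight frame only in dimensions $2$, $3$ and $8$. This remains true if the characters are replaced by the rows of any complex Hadamard matrix, and the translates of the level set by any $N$ sets of equal size.
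\end{abstract}
\maketitle

\section{Introduction}

A Gabor frame in $\C^N$ consists of the $N^2$ translations and modulations of one window. Its mutual coherence, which is the largest sidelobe of the ambiguity function of the window, enters many guarantees in radar and sparse recovery. The coherence is at least $1/\sqrt{N+1}$ by the Welch bound \cite{welch}, with equality exactly for equiangular tight frames (ETFs). In prime dimensions, the Alltop and Bj\"orck windows have coherence $O(N^{-1/2})$ \cite{strohmer,bbw}.

Difference sets give a simpler supply of windows. The modulations of the characteristic function of a difference set form an ETF for their span \cite{xia}. Bojarovska and Paternostro \cite{bp} added the translations, computed the coherence of the resulting Gabor frame, and proved that it is not an ETF when $N>3$. This leaves open whether difference sets are to blame. One might hope to do better with other sets, with weights on a set, or by replacing the values $0$ and $1$ with two other numbers. We examine all three possibilities.

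In the first part of the paper we show that, among nonnegative windows, a suitable difference set cannot be beaten. On any abelian group of order $N\geq2$, the coherence $\mu$ of such a window satisfies
\begin{equation}\label{eq:intro}
N\geq\Big(\frac1\mu-1\Big)^2\Big(\frac1\mu+1\Big),
\end{equation}
whereas the Welch bound reads $N\geq(\frac1\mu-1)(\frac1\mu+1)$. Nonnegativity therefore changes the best possible order from $N^{-1/2}$ to $N^{-1/3}$. Equality in \eqref{eq:intro} holds precisely for difference sets with parameters $(\lambda^2(\lambda+2),\lambda(\lambda+1),\lambda)$. The case $\lambda=1$ is the exception in dimension $3$ noticed in \cite{bp}, and McFarland's sets \cite{mcfarland} give a noncyclic example for every prime power $\lambda$. Among cyclic groups, the Singer sets of three-dimensional projective space attain the bound asymptotically.

These examples live in a thin set of dimensions, and we next remove this restriction. For every large $N$ we transfer a Singer set of length about $2N$ to $\Z_N$ and obtain a nonnegative window with coherence at most $(2^{2/3}+o(1))N^{-1/3}$. A variant gives a characteristic function with coherence $O(N^{-1/3}\log\log N)$. We do not know whether the factors $2^{2/3}$ and $\log\log N$ can be removed.

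In the last part we turn to windows with two arbitrary complex values. These can come within a factor $1+1/N$ of the Welch bound (Example \ref{ex:mseq}), so an obstruction to reaching it must be exact rather than asymptotic. The closest earlier result is due to Jedwab and Wiebe \cite{jw}. They multiply one coordinate at a time of the rows of a complex Hadamard matrix by a fixed constant, and prove that this can give $N^2$ equiangular lines only for $N=2,3,8$. We prove the same restriction when the single coordinates are replaced by any $N$ subsets of equal size. This contains their restriction on the dimension and the nonexistence result of \cite{bp}, and it covers all two-valued Gabor windows over all finite abelian groups. Other special forms of equiangular Gabor windows on $\Z_N$ have been restricted recently: real ones require $N\equiv3\pmod 4$ \cite{vlo}, and those of the argument Legendre form of \cite{khat} exist only for the primes $3,7,19$ \cite{legendre}. We use neither result.

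Section \ref{sec:bound} contains the background, the bound \eqref{eq:intro} and its equality cases. The constructions in every large dimension are given in Section \ref{sec:constr}. Two-valued windows are treated in Section \ref{sec:two}.

\section{Gabor systems generated by nonnegative windows}\label{sec:bound}

\subsection{Background}
Let $G$ be an abelian group of order $N\geq2$ with character group $\widehat G$. We identify $\C^N$ with the functions on $G$, and write $\chi_{\mK}$ for the characteristic function of a set $\mK$. On $\Z_N$ we put $\widehat g(j)=\sum_x g(x)e(-jx/N)$, where $e(\theta)=e^{2\pi i\theta}$.

\begin{definition}
The \textit{Gabor system} of a nonzero window $v\in\C^N$ is
$\Phi_v=\{M_\xi T_kv\}_{\xi\in\widehat G,\,k\in G}$, where $M_\xi v(x)=\xi(x)v(x)$ and $T_kv(x)=v(x-k)$. Its \textit{mutual coherence} is
$$\mu(\Phi_v)=\max_{(\xi,k)\neq(1,0)}\frac{|\langle v,M_\xi T_kv\rangle|}{\|v\|^2}.$$
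\end{definition}

This is the largest normalized inner product, in absolute value, between two members of $\Phi_v$. A system of $N^2$ vectors of equal nonzero norm in $\C^N$ is an ETF if and only if all its normalized inner products have absolute value $1/\sqrt{N+1}$; see \cite{strohmer}.

\begin{definition}
A set $\mK\subset G$ with $K$ elements is an $(N,K,\lambda)$ \textit{difference set} if $|\mK\cap(\mK+k)|=\lambda$ for every $k\neq0$.
\end{definition}

For such a set, $K(K-1)=\lambda(N-1)$ and $|\sum_{x\in\mK}\xi(x)|^2=K-\lambda$ for every $\xi\neq1$. We write $\Phi_{\mK}$ for the Gabor system of $\chi_{\mK}$. The following formula is due to \cite{bp} for $G=\Z_N$, and the proof is the same in any abelian group.

\begin{proposition}[\cite{bp}]\label{prop:bp}
If $\mK$ is an $(N,K,\lambda)$ difference set, then
$\mu(\Phi_{\mK})=\max\{\lambda,\sqrt{K-\lambda}\}/K$.
\end{proposition}
\begin{proof}
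For $k\neq0$, the product $\langle\chi_{\mK},M_\xi T_k\chi_{\mK}\rangle$ is a sum of $\lambda$ unimodular terms, all equal to $1$ if $\xi=1$. For $k=0$ and $\xi\neq1$, its absolute value is $\sqrt{K-\lambda}$.
\end{proof}

\subsection{The coherence bound and its equality cases}
A nonnegative window must be concentrated in order to have small overlaps with its translates, and spread out in order to have small overlaps with its modulations. H\"older's inequality quantifies this conflict exactly.

\begin{theorem}\label{th:bound}
Let $v\neq0$ be a nonnegative window on an abelian group of order $N\geq2$, and let $\mu=\mu(\Phi_v)$. Then
\begin{equation}\label{eq:bound}
N\mu^3\geq(1-\mu)^2(1+\mu),
\end{equation}
and in particular $\mu\geq1/(1+N^{1/3})$. Equality holds in \eqref{eq:bound} if and only if $v$ is a multiple of the characteristic function of a difference set with parameters
\begin{equation}\label{eq:param}
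(N,K,\lambda)=\big(\lambda^2(\lambda+2),\,\lambda(\lambda+1),\,\lambda\big)
\end{equation}
for some integer $\lambda\geq1$. In that case $\mu=1/(\lambda+1)$.
\end{theorem}

\begin{proof}
Assume $\|v\|=1$. Summing over the translations gives
\begin{equation}\label{eq:l1}
\Big(\sum_xv(x)\Big)^2=\sum_{k\in G}\langle v,T_kv\rangle\leq1+(N-1)\mu .
\end{equation}
Plancherel's theorem, applied to the function $v^2$, gives
\begin{equation}\label{eq:l4}
N\sum_xv(x)^4=\sum_{\xi\in\widehat G}|\langle v,M_\xi v\rangle|^2\leq1+(N-1)\mu^2.
\end{equation}
Since $v^2=v^{2/3}v^{4/3}$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
1=\Big(\sum_xv(x)^2\Big)^3\leq\Big(\sum_xv(x)\Big)^2\sum_xv(x)^4 .
\end{equation}
Therefore
$$0\leq\big(1+(N-1)\mu\big)\big(1+(N-1)\mu^2\big)-N=(N-1)\big(N\mu^3-(1-\mu)^2(1+\mu)\big).$$
This is \eqref{eq:bound}, and it implies $N\mu^3\geq(1-\mu)^3$, which is the second claim.

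Suppose that equality holds in \eqref{eq:bound}. Then it holds in \eqref{eq:l1}--\eqref{eq:holder}. By \eqref{eq:holder}, $v^4$ is proportional to $v$, so $v=\chi_{\mK}/\sqrt K$ for a set $\mK$ of size $K$. By \eqref{eq:l1}, $\langle v,T_kv\rangle=\mu$ for every $k\neq0$, so $\mK$ is a difference set with $\lambda=\mu K>0$. By \eqref{eq:l4}, $\sqrt{K-\lambda}=\mu K=\lambda$. Hence $K=\lambda(\lambda+1)$ and $N=1+K(K-1)/\lambda=\lambda^2(\lambda+2)$.

Conversely, for the parameters \eqref{eq:param}, Proposition \ref{prop:bp} gives $\mu=1/(\lambda+1)$, and \eqref{eq:bound} is an equality.
\end{proof}

\begin{example}\label{ex:mcf}
Let $q$ be a prime power, let $L_0,\ldots,L_q$ be the lines through the origin of $\F_q^2$, and let $a_0,\ldots,a_q$ be distinct elements of an abelian group $\Gamma$ of order $q+2$. McFarland \cite{mcfarland} showed that $\bigcup_r L_r\times\{a_r\}$ is a $(q^2(q+2),q(q+1),q)$ difference set in $\F_q^2\times\Gamma$. By Theorem \ref{th:bound}, its Gabor frame has the least coherence among all nonnegative windows on all abelian groups of that order. The same holds for the $(3,2,1)$ difference set $\{0,1\}\subset\Z_3$.
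\end{example}

\begin{remark}\label{rem:table}
The table compares the McFarland sets with the Singer and quadratic families considered in \cite{bp}. Its last column describes the behavior as $q\to\infty$.
{\renewcommand{\arraystretch}{2}
$$
\begin{array}{|l|c|c|c|}
\hline
\text{Family}&(N,K,\lambda)&\mu(\Phi_{\mK})&\text{asymptotics}\\ \hline
\text{McFarland}&(q^2(q+2),\,q^2+q,\,q)&\frac1{q+1}&N^{-1/3}\\ \hline
\text{Singer, }d=2&(q^2+q+1,\,q+1,\,1)&\frac{\sqrt q}{q+1}&N^{-1/4}\\ \hline
\text{Singer, fixed }d\geq3&\big(\frac{q^{d+1}-1}{q-1},\frac{q^{d}-1}{q-1},\frac{q^{d-1}-1}{q-1}\big)&\frac{q^{d-1}-1}{q^d-1}&N^{-1/d}\\ \hline
\text{Quadratic, }q>7&\big(q,\frac{q-1}2,\frac{q-3}4\big)&\frac{q-3}{2(q-1)}&1/2\\ \hline
\end{array}
$$}
Thus the Singer sets with $d=3$, which are cyclic, are optimal up to a factor $1+o(1)$. A cyclic difference set with parameters \eqref{eq:param} and $\lambda>1$ would contradict Ryser's conjecture that $\gcd(N,K-\lambda)=1$ in cyclic groups (see \cite{bg}). We do not pursue this question.
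\end{remark}

\section{Windows of arbitrary length coming from difference sets}\label{sec:constr}

We now show that the order $N^{-1/3}$ is attained on $\Z_N$ for all large $N$.

\begin{theorem}\label{th:constr}
As $N\to\infty$ through all integers, there exist
\begin{enumerate}
\item a nonnegative window $v$ on $\Z_N$ with $\mu(\Phi_v)\leq(2^{2/3}+o(1))N^{-1/3}$;
\item a set $\mA\subset\Z_N$ with $\mu(\Phi_{\mA})=O(N^{-1/3}\log\log N)$.
\end{enumerate}
\end{theorem}

The window in (i) is explicit, while (ii) uses random rounding. Both come from cutting a periodic difference set with a partition of unity and wrapping the result around $\Z_N$. Triangular cutoffs are a classical device for moving Fourier multipliers between groups; compare \cite{jodeit}.

\subsection{Singer sets and intervals}
Let $q$ be the least prime with
$$P:=q^3+q^2+q+1\geq2N.$$
By the prime number theorem, $q=(1+o(1))(2N)^{1/3}$. A primitive element $\gamma$ of $\F_{q^4}$ identifies $\Z_P$ with $\F_{q^4}^*/\F_q^*$, the set of points of three-dimensional projective space. The plane
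$$\mK=\{x\in\Z_P:\Tr_{\F_{q^4}/\F_q}(\gamma^x)=0\}$$
is a $(P,K,q+1)$ difference set with $K=q^2+q+1$ \cite{singer}. In particular, $|\widehat{\chi_{\mK}}(a)|=q$ for $a\neq0$.

We need the following estimate of Katz \cite[Theorem 1]{katz}. If $\psi$ is a nontrivial multiplicative character of $\F_{q^r}$ and $\F_q(\alpha)=\F_{q^r}$, then
\begin{equation}\label{eq:katz}
\Big|\sum_{t\in\F_q}\psi(\alpha+t)\Big|\leq(r-1)\sqrt q .
\end{equation}

\begin{lemma}\label{lem:intervals}
For every interval $J\subset\Z_P$ and every $h\neq0$ in $\Z_P$,
$$|\mK\cap J|=\frac{K|J|}{P}+O(q\log q),\qquad
|\mK\cap(\mK+h)\cap J|=\frac{(q+1)|J|}{P}+O(\sqrt q\log q),$$
with absolute implied constants.
\end{lemma}
\begin{proof}
Write $\|\theta\|$ for the distance from $\theta$ to $\Z$. If $E\subset\Z_P$ satisfies $|\widehat{\chi_E}(a)|\leq\beta$ for all $a\neq0$, then Plancherel's theorem gives
\begin{equation}\label{eq:disc}
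\Big||E\cap J|-\frac{|E||J|}P\Big|\leq\frac\beta P\sum_{a\neq0}\frac1{2\|a/P\|}\leq\beta(1+\log P).
\end{equation}
Taking $E=\mK$ proves the first estimate.

The set $E=\mK\cap(\mK+h)$ is the intersection of two distinct planes, hence a line. After a translation in $\Z_P$, its points are represented by $1$ and $\alpha+t$, $t\in\F_q$, for some $\alpha\notin\F_q$. If $\alpha$ has degree $4$ over $\F_q$, then \eqref{eq:katz} allows us to take $\beta=3\sqrt q+1$ in \eqref{eq:disc}. Otherwise $\alpha\in\F_{q^2}$, and $E$ is a coset of the subgroup of order $q+1$. Its points are then equally spaced, and the error is at most $1$.
\end{proof}

\subsection{Changing the length}
Let $d:\Z\to\{0,1\}$ be the $P$-periodic extension of $\chi_{\mK}$. For an integer $1\leq L\leq N$, define a function on $\Z$ by the convolution
$$w_L=\frac1L\,\chi_{\{0,\ldots,N-1\}}*\chi_{\{0,\ldots,L-1\}}.$$
It is supported in $\{0,\ldots,2N-2\}$, an interval with fewer than $P$ elements. Each residue class modulo $N$ meets its support at most twice, and the sum of $w_L$ over the class is $1$. Hence
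$$u_L(x)=\sum_{y\equiv x\ (\mathrm{mod}\ N)}w_L(y)\,d(y)$$
defines a function $u_L:\Z_N\to[0,1]$.

\begin{lemma}\label{lem:transfer}
We have $|\widehat{u_L}(0)-KN/P|\leq q\Lambda_L$ and $|\widehat{u_L}(j)|\leq q\Lambda_L$ for $j\neq0$, where one can take $\Lambda_N=1$ and, in general, $\Lambda_L=O(1+\log(P/L))$.
\end{lemma}
\begin{proof}
Put $\omega(\theta)=\sum_yw_L(y)e(-\theta y)$. Expanding $d$ in its Fourier series, we get
$$\widehat{u_L}(j)=\sum_{y\in\Z}w_L(y)d(y)e(-jy/N)=\frac1P\sum_{a\in\Z_P}\widehat{\chi_{\mK}}(a)\,\omega\Big(\frac jN-\frac aP\Big).$$
Since $w_L$ sums to $1$ over each residue class, $\omega(0)=N$ and $\omega(j/N)=0$ for $j\neq0$ in $\Z_N$. So the term $a=0$ is $KN/P$ or $0$, respectively. The other terms contribute at most $q\Lambda_L$ in absolute value, where
$$\Lambda_L=\sup_\theta\frac1P\sum_{a\in\Z_P}|\omega(\theta-a/P)|.$$
For $L=N$ we have $|\omega(\theta)|=\frac1N|\sum_{y=0}^{N-1}e(\theta y)|^2$. As $N\leq P$, Plancherel's theorem on $\Z_P$ gives $\Lambda_N=1$. In general,
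$$|\omega(\theta)|\leq\min\Big\{N,\frac1{2\|\theta\|},\frac1{4L\|\theta\|^2}\Big\}.$$
For each integer $r\geq0$, at most two values of $a$ satisfy $r\leq P\|\theta-a/P\|<r+1$. Thus
$\Lambda_L\leq1+\sum_{r\geq1}\min\{1/r,\,P/(2Lr^2)\}=O(1+\log(P/L))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:constr}]
Note that $KN/P=(\frac12+o(1))q^2$. For $k\neq0$ in $\Z_N$, let $I_k$ be the set of integers $h\equiv k\pmod N$ with $|h|\leq2N-2$. It has at most four elements, and none of them is divisible by $P$.

\textit{Part} (i). Write $w=w_N$, $u=u_N$, and take $v=\sqrt u$. By Lemma \ref{lem:transfer},
\begin{equation}\label{eq:mod}
\|v\|^2=\widehat u(0)=\big(\tfrac12+o(1)\big)q^2,\qquad|\langle v,M_\xi v\rangle|\leq q\quad(\xi\neq1).
\end{equation}
Now let $k\neq0$ and put $g_h(y)=\sqrt{w(y)w(y-h)}$. Since the square root is subadditive, for every $\xi$ we have
$$|\langle v,M_\xi T_kv\rangle|\leq\sum_{x\in\Z_N}\sqrt{u(x)u(x-k)}\leq\sum_{h\in I_k}\sum_{y\in\Z}g_h(y)\,d(y)\,d(y-h).$$
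The triangular function $w$ is concave on its support, so $g_h$ is log-concave on its support. For $0<t<1$, the set $\{g_h>t\}$ is therefore an interval with fewer than $P$ elements. Applying Lemma \ref{lem:intervals} to these intervals and integrating over $t$ gives
$$\sum_yg_h(y)\,d(y)\,d(y-h)=\frac{q+1}P\sum_yg_h(y)+O(\sqrt q\log q).$$
Let $\rho(x)=\sum_{y\equiv x\ (\mathrm{mod}\ N)}\sqrt{w(y)}$. This sum has at most two nonzero terms, and their squares add up to $1$, so $\rho\leq\sqrt2$. Hence
$$\sum_{h\in I_k}\sum_yg_h(y)=\sum_{x\in\Z_N}\rho(x)\rho(x-k)\leq2N\leq P,$$
and $|\langle v,M_\xi T_kv\rangle|\leq q+O(\sqrt q\log q)$. Together with \eqref{eq:mod}, this gives
$$\mu(\Phi_v)\leq\frac{2+o(1)}q=\big(2^{2/3}+o(1)\big)N^{-1/3}.$$

\textit{Part} (ii). Take $L=\lceil N/\log N\rceil$, so that $\Lambda_L=O(\log\log N)$. If $0<u_L(x)<1$, then some $y\equiv x\pmod N$ has $d(y)=1$ and $0<w_L(y)<1$. Such $y$ lie in two intervals of length less than $L$. By Lemma \ref{lem:intervals}, the number of these $x$ is $O(q^2/\log N)$.

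Put each $x\in\Z_N$ into $\mA$ independently with probability $u_L(x)$. Only $O(q^2/\log N)$ of these choices are random. Hoeffding's inequality for the real and imaginary parts, and a union bound over $j$, show that some outcome satisfies
$$\max_j|\widehat{\chi_{\mA}}(j)-\widehat{u_L}(j)|=O\Big(\sqrt{(q^2/\log N)\log N}\Big)=O(q).$$
By Lemma \ref{lem:transfer}, $|\mA|=(\frac12+o(1))q^2$ and $|\widehat{\chi_{\mA}}(j)|=O(q\log\log N)$ for $j\neq0$.

Finally, every element of $\mA$ has a representative $y\in\{0,\ldots,2N-2\}$ with $d(y)=1$. For $k\neq0$ this implies
$$|\langle\chi_{\mA},M_\xi T_k\chi_{\mA}\rangle|\leq|\mA\cap(\mA+k)|\leq\sum_{h\in I_k}|\mK\cap(\mK+h)|\leq4(q+1).$$
Dividing by $|\mA|$ completes the proof.
\end{proof}

Theorems \ref{th:bound} and \ref{th:constr}, together with the Singer sets of Remark \ref{rem:table}, give the following.

\begin{corollary}
Let $\mu_+(N)$ be the least coherence of a Gabor system generated by a nonnegative window on $\Z_N$. Then
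$$\liminf_{N\to\infty}N^{1/3}\mu_+(N)=1,\qquad\limsup_{N\to\infty}N^{1/3}\mu_+(N)\leq2^{2/3}.$$
\end{corollary}

\section{Equiangular frames generated by two-valued windows}\label{sec:two}

Subtracting a constant from a characteristic function can overcome the bound of Theorem \ref{th:bound}, as a classical example shows.

\begin{example}\label{ex:mseq}
Let $N=2^r-1\geq3$, let $\gamma$ be a primitive element of $\F_{2^r}$, and let $v(x)=(-1)^{\Tr(\gamma^x)}$ on $\Z_N$. This window equals $2\chi_{\mK}-1$ for a Singer set $\mK$. For $k\neq0$, the product $v\cdot T_kv$ is a translate of $v$. Since $\widehat v(0)=-1$ and $|\widehat v(j)|=\sqrt{N+1}$ for $j\neq0$, we get $\mu(\Phi_v)=\sqrt{N+1}/N$. This is $1+1/N$ times the Welch bound.
\end{example}

We show that, outside three dimensions, no choice of the two values closes the gap. The group structure plays no role. Recall that a \textit{complex Hadamard matrix} is a square matrix with unimodular entries and orthogonal columns.

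\begin{theorem}\label{th:two}
Let $(h_{jx})$ be a complex Hadamard matrix of order $N\geq4$, let $a,b\in\C$, and let $\mK_1,\ldots,\mK_N$ be subsets of $\{1,\ldots,N\}$ of the same size $K$. Let $v_k$ equal $a$ on $\mK_k$ and $b$ elsewhere. Suppose that the $N^2$ vectors
$$\phi_{jk}=\big(h_{jx}v_k(x)\big)_{x=1}^N,\qquad j,k=1,\ldots,N,$$
form an ETF. Then $N=8$. Moreover, after possibly passing to complements and exchanging $a$ and $b$, we have $K=1$ and $a/b=-1\pm2i$, and $(h_{jx}/h_{jz})^2$ is independent of $j$ for all $x,z$.
\end{theorem}

The case $\mK_k=\{k\}$ is \cite[Theorem 5]{jw}.

\subsection{The parameters}
We use the fact that an ETF of $N^2$ vectors in $\C^N$ is a projective $2$-design \cite{renes}. Explicitly, if its vectors $\phi$ have squared norm $S$, then
\begin{equation}\label{eq:design}
\sum_\phi\phi(x)\phi(y)\overline{\phi(z)\phi(z')}=\frac{NS^2}{N+1}\big(\delta_{xz}\delta_{yz'}+\delta_{xz'}\delta_{yz}\big).
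\end{equation}
For Gabor systems, these are the quartic equations used in \cite{khat}.

Assume the hypotheses of Theorem \ref{th:two}. Then $a\neq b$ and $0<K<N$, since otherwise $\phi_{11}=\phi_{12}$. Put
$$m=\sqrt{N+1}>2,\qquad n=\frac{K(N-K)}{N-1},\qquad\kappa=\frac{N-2K}{\sqrt n},\qquad f_k=\frac{N\chi_{\mK_k}-K}{\sqrt n}.$$
Each $f_k$ has mean zero, and direct calculation gives
\begin{equation}\label{eq:f}
f_k^2=N-1+\kappa f_k,\qquad\kappa^2+4(N-1)=\frac{N^2}n .
\end{equation}
In particular, $\kappa^2$ is rational. After multiplying all the windows by one nonzero scalar, we may assume that
$$v_k=f_k+W,\qquad W=A+iB,\quad A,B\in\mathbb R.$$
Passing to complements and multiplying by $-1$ changes the signs of $f_k$, $\kappa$ and $W$. So we may also assume $\kappa+2A\geq0$. We write $\E$ for the average over $k=1,\ldots,N$.

\begin{lemma}\label{lem:param}
Every point lies in $K$ of the sets $\mK_k$, and every two distinct points lie in $\lambda:=K-n$ of them. In particular, $n$ is an integer. Moreover,
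\begin{equation}\label{eq:moments}
\E f_k(x)=0,\qquad\E f_k(x)f_k(y)=N\delta_{xy}-1,
\end{equation}
and
\begin{equation}\label{eq:W}
|W|^2=m+2,\qquad\kappa+2A=m+1.
\end{equation}
\end{lemma}
\begin{proof}
Let $s=N-1+|W|^2$ and $t=\kappa+2A$. By \eqref{eq:f}, $|v_k|^2=s+tf_k$, so $S=Ns$. Taking $z=x$ and $z'=y$ in \eqref{eq:design} gives
$$\E|v_k(x)|^2|v_k(y)|^2=\frac{Ns^2}{N+1}(1+\delta_{xy}).$$
Averaging over $y$ gives $\E|v_k(x)|^2=s$. It follows that
$$t\,\E f_k(x)=0,\qquad t^2\,\E f_k(x)f_k(y)=\frac{s^2}{m^2}(N\delta_{xy}-1).$$
Set $y=x$ and average over $x$. As $f_k^2$ has mean $N-1$, we get $t=s/m>0$, and \eqref{eq:moments} follows. Substituting the definition of $f_k$ into \eqref{eq:moments} shows that a point lies in $K$ sets, and a pair of points in $(K^2-n)/N=K-n$ sets.

By \eqref{eq:moments}, the square matrix $(f_k(x)+1)_{k,x}$ has orthogonal columns of norm $N$. Its rows are then orthogonal too, and so $\langle f_1,f_2\rangle=-N$. Consequently $\langle\phi_{11},\phi_{12}\rangle=N(|W|^2-1)$, and equiangularity gives
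$$\big||W|^2-1\big|=s/m .$$
Since $s/m\geq(N-1)/\sqrt{N+1}>1$, we must have $|W|^2-1=(m^2-2+|W|^2)/m$. Thus $|W|^2=m+2$, $s=m(m+1)$ and $t=m+1$.
\end{proof}

\subsection{The classification}
One more instance of \eqref{eq:design} leaves only finitely many parameters.

\begin{proof}[Proof of Theorem \ref{th:two}]
Fix $x\neq z$. The columns of the Hadamard matrix form a basis, so there is an index $y$ with
\begin{equation}\label{eq:y}
\sum_jh_{jx}h_{jy}\overline{h_{jz}}^{\,2}\neq0 .
\end{equation}
Here $y\neq z$, because the columns $x$ and $z$ are orthogonal. For $z'=z$, the right-hand side of \eqref{eq:design} vanishes, and the left-hand side factors into a sum over $j$ and a sum over $k$. Therefore
\begin{equation}\label{eq:quartic}
\E\,v_k(x)v_k(y)\overline{v_k(z)}^{\,2}=0 .
\end{equation}
We evaluate this using \eqref{eq:moments} and the identity
$$v_k^2=(N-1+W^2)+(\kappa+2W)f_k,$$
which follows from \eqref{eq:f}.

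\textit{Case $y=x$.} By \eqref{eq:W}, equation \eqref{eq:quartic} becomes
$$0=|N-1+W^2|^2-|\kappa+2W|^2=(m^2-1)\big((m+1)^2-4B^2\big).$$
Hence $4A^2=4(m+2)-(m+1)^2=8-(m-1)^2$, and in particular $m<4$. Substituting $2A=m+1-\kappa$ gives
$$2\kappa(m+1)=\kappa^2+2N-4 .$$
The right-hand side is a positive rational number. So $\kappa>0$ and $(m+1)^2=N+2+2m$ is rational. Thus $m$ is an integer, which forces $m=3$ and $N=8$. As $n=K(8-K)/7$ is an integer and $\kappa>0$, we have $K=1$ and $\kappa=6$. Then $W=-1\pm2i$, and
$$a/b=(W+7)/(W-1)=-1\mp2i.$$

\textit{Case $y\neq x$.} We show that this case cannot occur. Let $T$ be the number of sets $\mK_k$ containing $x,y,z$, and let $\tau=\E f_k(x)f_k(y)f_k(z)$. By Lemma \ref{lem:param},
\begin{equation}\label{eq:T}
n^{3/2}\tau=N^2T-3NK\lambda+2K^3 .
\end{equation}
Equation \eqref{eq:quartic} reads
$$(W^2-1)(N-1+\overline W^2)+(\kappa+2\overline W)(\tau-2W)=0.$$
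Since $|W|^4-4|W|^2-(N-1)=-2$, this simplifies to
\begin{equation}\label{eq:main}
(N-1)W^2-\overline W^2-2\kappa W-2+\tau(\kappa+2\overline W)=0 .
\end{equation}
We will also use that $\kappa\sqrt n=N-2K$. If $\kappa$ is a nonzero integer, then $n$ must therefore be a square.

Suppose first that $B\neq0$. The imaginary part of \eqref{eq:main} gives $\tau=NA-\kappa$. Insert this into the real part, together with $\operatorname{Re}W^2=2A^2-m-2$ and $\kappa=m+1-2A$. The result is
$$N(A-1)(2A+m+3)=0 .$$
The value $A=-(m+3)/2$ is impossible, since its square exceeds $m+2=|W|^2$. So $A=1$ and $\kappa=m-1$. As $\kappa^2$ is rational, $m$ is an integer, and $m\geq3$. By \eqref{eq:f},
$$n=\frac{(m-1)^2(m+1)}{5m-7}.$$
Thus $5m-7$ divides $(5m-5)^2(5m+5)$, hence it divides $2^2\cdot12=48$. This leaves $m=3$, $n=2$ and $m=11$, $n=25$. Only the second value of $n$ is a square. It gives
$$(N,K,\lambda)=(120,35,10),\qquad\tau=110 .$$
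Now \eqref{eq:T} yields $T=15/4$, a contradiction.

Suppose next that $B=0$, so that $A^2=m+2$. From
$$\kappa^2=(m+1)^2+4(m+2)-4(m+1)A$$
we see that $A\in\Q(m)$. If $m$ were irrational, then the conjugate of $A$ in this real quadratic field would have square $2-m<0$. So $m$ is an integer, and $A$ is an integer with $|A|\geq3$. We have $N=(A^2-1)(A^2-3)$ and $\kappa=A^2-2A-1\neq0$. Then $\kappa^2+4(N-1)=(A-1)(A+1)^2(5A-9)$, and \eqref{eq:f} gives
$$n=\frac{(A-1)(A^2-3)^2}{5A-9}.$$
Thus $5A-9$ divides $(5A-5)(25A^2-75)^2$, hence it divides $4\cdot6^2=144$. The possibilities with $|A|\geq3$ are
$$\begin{array}{c|ccccc}
A&-27&-3&3&5&9\\ \hline
n&7\cdot121^2&6&12&121&2\cdot26^2
\end{array}$$
Only $A=5$ gives a square. In that case $\kappa=14$, and \eqref{eq:main} determines $\tau$:
$$(N,K,\lambda)=(528,187,66),\qquad\tau=-542 .$$
Now \eqref{eq:T} yields $T=165/8$, again a contradiction.

We have shown that $y=x$ is the only index satisfying \eqref{eq:y}. Hence the vector $(h_{jz}^2\overline{h_{jx}})_j$ is proportional to the column $(h_{jx})_j$. Since $x\neq z$ were arbitrary, the last assertion follows.
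\end{proof}

\begin{corollary}
A finite abelian group $G$ of order at least $2$ has a two-valued window whose Gabor system is an ETF if and only if $G$ is isomorphic to $\Z_2$, $\Z_3$ or $\Z_2^3$. On $\Z_2^3$, such a window is a multiple of a translate of $(-1\pm2i,1,\ldots,1)$.
\end{corollary}
\begin{proof}
Let $|G|\geq4$. Apply Theorem \ref{th:two} to the character table of $G$ and the translates of a level set of the window. It gives $|G|=8$ and the stated form of the window. It also shows that $\xi(x)^2$ is independent of $\xi$, so $2x=0$ for all $x\in G$.

The three examples are known \cite{renes,jw}. One can take $\big(\sqrt{3+\sqrt3},\,e^{i\pi/4}\sqrt{3-\sqrt3}\big)$ on $\Z_2$, $(1,1,0)$ on $\Z_3$, and $(-1+2i,1,\ldots,1)$ on $\Z_2^3$. The last one generates Hoggar's $64$ lines.
\end{proof}

\end{document}
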